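# A mathematical theory of when transitive generalization is correct

Claude

*Autonomous unpublished manuscript*

## Abstract

Humans, animals, and machine learning models are credited with relational generalization when they infer $A>C$ from $A>B$ and $B>C$. Once a relation has exceptions, however, this inference is only a bet. When is it a good one? We draw items from an arbitrary relation, condition on the premises of a transitive inference task, and ask how often the transitive answer is true. For the two ends of a list of $n$ items, and all but finitely many $n$, we prove that it is at least as good as chance in every relation if and only if $n$ is not divisible by four. For these $n$ we also determine the worst case exactly, which strengthens the sharp bounds on directed cycles in tournaments. We then add an exception. In every nontrivial Bradley–Terry relation, the Bayes-optimal observer rejects the transitive answer on asymptotically half of the pairs that straddle the exception. Up to a vanishing fraction, these are the pairs on which kernel models reject it. Errors attributed to representational geometry can therefore be the statistically correct response to the data.

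## 1 Introduction

Comparisons we have seen help us predict comparisons we have not. If one team beats a second and the second beats a third, we favor the first over the third. We do so even though sports, games, and competition between species all contain intransitive loops.

Cheng and Lippl [1] recently formalized this situation as *transitive inference with exceptions*, in which an ordered list contains one premise that closes a loop. They solved kernel ridge regression on this task and found systematic errors on pairs that straddle the loop. Finetuned language models made similar errors. Calling these responses errors assumes that the transitive answer is usually true, which they checked by sampling poker hands that satisfy the premises.

Is the outcome of this check particular to poker, or do the premises themselves make the transitive answer likely? The question is nontrivial even without an exception. We make three contributions:

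1. We formalize the poker check for arbitrary relations.
2. We show that transitive inference between the ends of a long list has a guarantee in every relation exactly when the length is not a multiple of four.
3. We characterize the Bayes-optimal response to an exception in Bradley–Terry relations and show that it asymptotically matches the kernel model, including its errors.

Overall, transitive generalization can be justified without assuming any hierarchy, yet one exception can make it wrong within the standard model of a hierarchy.

## 2 Related Work

Kernel models have been solved on transitive inference without [2] and with [1] an exception. We analyze the environment instead of the learner, in the tradition of rational analysis [3], using the standard model of inhomogeneous random tournaments (see, e.g., [4]). The closest mathematical work counts subgraphs of tournaments. Our case $n=3$ follows from the classical count of cyclic triples [5]. Grzesik, Král', Lovász, and Volec [6] proved that random tournaments asymptotically maximize the number of directed $n$-cycles exactly when $4\nmid n$, and Fang and Huang [7] recently determined the maximum when $4\mid n$. Sah, Sawhney, and Zhao [8] proved that random tournaments asymptotically maximize directed paths. We need the *ratio* of cycles to paths. These results do not control it, because paths can be superexponentially rarer than in a random tournament. Our proof builds on spectral facts and estimates from [6, 9], the expansion around the random tournament used in [10], a path identity that appears in symmetric-function form in [11], and Rédei's insertion argument [12]. Our treatment of exceptions uses monotone Markov chains [13].

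## 3 Setup

### 3.1 Task Setup

**Transitive inference** (TI) presents the premises $I_j>I_{j+1}$ for $1\le j<n$. **Transverse patterning** adds $I_n>I_1$. **TI with exceptions** instead adds $I_p>I_q$, where $p\ge q+2$. This creates a loop $I_q,\dots,I_p$ between two ordered sections. A non-adjacent pair $j<k$ is *within-section* if $k<q$ or $j>p$, and *cross-section* if $j<q$ and $k>p$. In both cases, [1] scores $I_j>I_k$ as correct.

### 3.2 Model Setup

A **relation** consists of finitely many types $x$, probabilities $w_x>0$, and win probabilities satisfying $W(x,y)+W(y,x)=1$. Each item independently receives a type. Given the types, each pair of items independently receives an outcome according to $W$. The **validity** of the transitive answer is

$$V_{j,k}:=\Pr(I_j>I_k\mid\text{all premises hold}).$$

The **ideal observer** knows the relation but not the types of the items. It prefers $I_j>I_k$ if $V_{j,k}>1/2$ and the reverse if $V_{j,k}<1/2$. In a **Bradley–Terry relation** [14], the types are distinct positive strengths and $W(x,y)=x/(x+y)$.

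The **kernel model** is that of [1], with conjunctivity factor $\alpha$ and regularization parameter $\tilde c$. On test pairs it outputs a difference of ranks $r_j-r_k$, which we recall in Appendix B.3.

## 4 Theoretical Results

### 4.1 Main Theorem

Let $\tau_n$ be the infimum of $V_{1,n}$ on TI over all relations.

**Theorem 1.** *There is an $n_0$ such that, for $3\le n\le7$ and for all $n\ge n_0$,*

$$\tau_n=\begin{cases}\dfrac12&\text{if }4\nmid n,\\[2mm] \dfrac12-\displaystyle\sum_{j\ge1}\Big(\frac{2}{(2j-1)\pi}\Big)^n&\text{if }4\mid n.\end{cases}$$

*Moreover, $\tau_n<1/2$ for every multiple of four. For every other $n\ge3$, we have $V_{1,n}\ge1/2$ in all relations with $1/6\le W\le5/6$.*

For example, after learning $A>B>C>D$, betting on $A>D$ can lose nearly two times in three. After learning $A>B>C>D>E$, betting on $A>E$ is never worse than chance.

Our proof gives no explicit $n_0$. We conjecture that the formula also holds for $8\le n<n_0$, but have not proved this.

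**Paths and cycles.** Set $e_x=\sqrt{w_x}$ and $A_{xy}=2e_xW(x,y)e_y$. Then $A=ee^T+S$ with $S$ skew-symmetric. Define

$$P_n:=e^TA^{n-1}e,\qquad C_n:=\operatorname{tr}A^n.$$

The TI premises have probability $2^{1-n}P_n$, and the transverse patterning premises have probability $2^{-n}C_n$. Hence

$$V_{1,n}=1-\frac{C_n}{2P_n}.\tag{1}$$

Prior work gives $P_n\le1$ [8] and the best constant in $C_n\le c(n)$ [6, 7]. The formula in Theorem 1 strengthens the latter bound to $C_n\le c(n)P_n$.

**Proof sketch.** We distinguish three spectral regimes. If the Perron eigenvalue of $A$ is small, a polynomial approximation bounds long cycles by shorter ones, which we turn into paths with an insertion inequality. If it is well separated from the other eigenvalues, we compare generating functions. Otherwise several eigenvalues must cluster at it. This produces enough paths for the insertion inequality to apply again. Appendix A gives the full proof.

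### 4.2 The Extreme Cases: Hierarchical or Balanced Relations

**Hierarchical relations.** A strict hierarchy of $M$ equally likely types has Perron eigenvalue $\rho=1/M$. We show that $V_{1,n}\to1$ as $\rho\to0$, uniformly over relations and list lengths (Appendix A.3).

**Balanced relations.** If every type wins half of its comparisons, then $Se=0$ and

$$P_n=1,\qquad C_n=1+\operatorname{tr}S^n.\tag{2}$$

On each of its invariant planes, $S$ acts as a scaled quarter turn, which explains the period four. Rock-paper-scissors gives $V_{1,n}=\frac12-3^{-n/2}\cos(n\pi/2)$.

**Limits of the guarantee.** The guarantee does not extend to internal pairs. Take rock-paper-scissors with frequencies $(\frac12,\frac14,\frac14)$ and $n=5$. The type of $I_2$ beats, loses to, or equals that of $I_4$ in the proportions $194:196:79$, so $V_{2,4}<1/2$.

An exception can also remove the guarantee. Take uniform rock-paper-scissors and $(n,p,q)=(7,5,3)$. The four premises outside the loop advance the type by $0,1,2\pmod3$ in the proportions $33:24:24$. The loop advances it by $2$ with probability $8/9$ and by $0$ otherwise. This gives $V_{1,7}=73/162<1/2$.

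### 4.3 The Ideal Observer Makes the Kernel Model's Errors

These counterexamples are strongly cyclic. One might expect the transitive answer to survive an exception when the relation is a noisy hierarchy. Whether it does depends on two distances, defined for cross-section pairs by

$$d_{\rm end}:=\min(j-1,\,n-k),\qquad d_{\rm loop}:=\min(q-j,\,k-p).$$

**Theorem 2.** *Fix a Bradley–Terry relation with at least two strengths, and a kernel model with $0<\alpha<1$ and $0<\tilde c\le\infty$. On TI, the ideal observer prefers the transitive answer on every test pair. On TI with exceptions, there is a $d_0$, independent of $n,p,q$, such that the ideal observer and the kernel model both prefer:*

1. *$I_j>I_k$ on cross-section pairs with $d_{\rm end}\le d_{\rm loop}-d_0$;*
2. *$I_k>I_j$ on cross-section pairs with $d_{\rm loop}\le d_{\rm end}-d_0$;*
3. *$I_j>I_k$ on within-section pairs at distance at least $d_0$ from the loop, provided both sections have at least $d_0$ items.*

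*As both sections grow, the two therefore agree on all but a vanishing fraction of the pairs of each kind. The fraction of cross-section pairs on which they reject the transitive answer tends to $1/2$.*

The proof is in Appendix B. The agreement requires no match between the kernel and the relation. It concerns the sign of the preference, whose size decays exponentially away from the ends and the loop.

### 4.4 A Mechanistic Explanation for the Reversal

The observer is not told which premise in the loop is the exception. Blaming an adjacent premise breaks the list into two chains. These can be interleaved in many ways, so this explanation receives much more weight.

The effect already appears in the base task of [1], $(n,p,q)=(9,6,4)$, under a simple noise model. Take a hierarchy of $M$ equally likely types in which the weaker item wins with probability $\varepsilon$. As $M\to\infty$ and then $\varepsilon\to0$, the posterior becomes uniform over orderings that violate exactly one premise, necessarily in the loop.

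- One ordering violates $I_6>I_4$, and it has $I_3$ above $I_7$.
- The orderings violating $I_4>I_5$ interleave $I_1,\dots,I_4$ with $I_5,\dots,I_9$, keeping $I_6$ above $I_4$. There are $\binom94-5=121$ of them, and $4\binom53+\binom54-5=40$ have $I_3$ above $I_7$.
- By symmetry, the same counts hold for violations of $I_5>I_6$.

Thus $V_{3,7}\to81/243=1/3$. This is the pair on which [1] reports systematic errors in both kernel models and language models. In this relation, their reversed answer is right two times in three.

## 5 Discussion

We asked when the generalization demanded by a transitive inference task is likely to be true. For the ends of a long list, the answer in the worst case depends on the length modulo four. With an exception, even Bradley–Terry relations contradict the demanded answer, and they asymptotically do so where kernel models do.

Our analysis treats the premises as observations of randomly drawn items. A teacher who selects neighboring items conveys more information, and the transitive answer may then be justified. Benchmarks with exceptions should therefore specify how their premises arise, and could report agreement with the corresponding ideal observer. Mathematically, the main remaining problem is to settle the finitely many lengths $8\le n<n_0$.

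## A Proof of the main theorem

We prove the following inequality and deduce the formula for $\tau_n$ in A.7.

**Theorem 1 (detailed).** *Let $t_n:=\operatorname{tr}S^n\ge0$ if $4\mid n$, and $t_n:=0$ otherwise. Then*

$$C_n\le(1+t_n)P_n\tag{S1}$$

*in every relation if $3\le n\le7$ or $n\ge n_0$. It also holds for all $n\ge3$ with $4\nmid n$ if $1/6\le W\le5/6$.*

### A.1 Prerequisites

In the *carousel*, $2k+1$ equally likely types lie on a circle and each beats the next $k$. It is balanced. We use the following result only in A.7.

**Theorem (Fang and Huang [7]; see [6] for the carousel value).** *If $4\mid n$, every relation satisfies*

$$C_n\le c(n):=1+2\sum_{j\ge1}\Big(\frac2{(2j-1)\pi}\Big)^n,$$

*and carousels approach equality as $k\to\infty$.*

### A.2 Setup

Let $\lambda_1=\rho>0,\lambda_2,\dots$ be the eigenvalues of the nonnegative matrix $A$, in order of nonincreasing modulus.

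**Lemma 1.** *We have $\operatorname{Re}\lambda_i\ge0$, $\sum_i\lambda_i=1$, and $\sum_i|\lambda_i|^2\le2\rho$. Moreover,*

$$1+2\sum_{n\ge1}P_nz^n=\prod_i\frac{1+\lambda_iz}{1-\lambda_iz},\tag{S2}$$

*and $2P_n\ge\max(\rho^n,\,2^n/n!)$.*

*Proof.* The first two claims follow from $A+A^T=2ee^T$. The third follows from $\sum|\lambda_i|^2=2\sum(\operatorname{Re}\lambda_i)^2-\operatorname{tr}A^2$. The determinant lemma gives

$$\det(I+zA^T)=\det(I-zA)\big(1+2z\,e^T(I-zA)^{-1}e\big),$$

which is (S2). The product in (S2) equals $\exp(2\sum_{\ell\text{ odd}}C_\ell z^\ell/\ell)$. Since $C_1=1$ and $C_\ell\ge0$, its coefficients dominate those of $\exp(2z)$. Finally, $A^n\le2ee^TA^{n-1}$ entrywise, and comparing spectral radii gives $\rho^n\le2P_n$. ∎

**Lemma 2 (insertion).** *For $a\ge1$ and $m\ge3$, we have $(a+1)P_{a+m}\ge P_aC_m$.*

*Proof.* Draw $a+m$ items. Let $\mathcal E$ be the event that $Z_1>\dots>Z_a$ and $X_1>\dots>X_m>X_1$, where only consecutive comparisons are constrained. By rotational symmetry,

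$$f_i:=\Pr(Z_i>X_1\mid\mathcal E)=\Pr(Z_i>X_m\mid\mathcal E).$$

Set $f_0=1$ and $f_{a+1}=0$. For $0\le i\le a$, the chain

$$Z_1>\dots>Z_i>X_1>\dots>X_m>Z_{i+1}>\dots>Z_a$$

has probability at least $f_i-f_{i+1}$ given $\mathcal E$. These bounds sum to one. Each chain has unconditional probability $2^{1-a-m}P_{a+m}$, while $\Pr(\mathcal E)=2^{1-a-m}P_aC_m$. ∎

We now rescale, writing $N=1/\rho$, $\mu_i=N\lambda_i$, $\hat P_n=N^nP_n$, and $\hat C_n=N^nC_n$. The $\mu_i$ lie in the half-disc $\mathbb H=\{|\mu|\le1,\ \operatorname{Re}\mu\ge0\}$, and

$$\sum_i\mu_i=N,\qquad\sum_i|\mu_i|^2\le2N,\qquad2\hat P_n\ge\max\Big(1,\frac{(2N)^n}{n!}\Big).\tag{S3}$$

Lemma 2 and (S2) hold unchanged for the rescaled quantities.

### A.3 Relations with a small Perron eigenvalue

We show that $\sup_{n\ge3}C_n/P_n\to0$ as $N\to\infty$, uniformly over relations.

Let $\chi(\mu)=\mu^2-\frac23\mu+\frac12$. On the two parts of the boundary of $\mathbb H$,

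$$|\chi(\exp(\mathrm i\psi))|^2=\big(\tfrac32\cos\psi-\tfrac23\big)^2+\tfrac14\sin^2\psi,\qquad|\chi(\mathrm it)|^2=\big(\tfrac12-t^2\big)^2+\tfrac49t^2.$$

These are convex in $\cos\psi\in[0,1]$ and $t^2\in[0,1]$ respectively, and at most $25/36$ at the endpoints. By the maximum principle, $|\chi|\le5/6$ on $\mathbb H$.

Set $k=\lfloor\sqrt N\rfloor$ and write $\chi(\mu)^k=\mu^{2k}+\sum_{a=1}^{2k}\beta_a\mu^{2k-a}$. The coefficients of $1+\frac23z+\frac12z^2$ are dominated by those of $\exp z$, so $|\beta_a|\le k^a/a!$. For $n\ge2k+3$, (S3) gives

$$\hat C_n+\sum_{a=1}^{2k}\beta_a\hat C_{n-a}=\sum_i\mu_i^{n-2k}\chi(\mu_i)^k\le2N(5/6)^k\le4N(5/6)^k\hat P_n.$$

By Lemma 2 and (S3), $\hat C_{n-a}\le2(a+1)\,a!\,(2N)^{-a}\hat P_n$. Hence

$$\frac{C_n}{P_n}\le4N(5/6)^k+2\sum_{a\ge1}(a+1)\Big(\frac k{2N}\Big)^a,$$

which tends to zero.

For $3\le n\le2k+2$ and large $N$, we have $n\le2N$. Then (S3) gives $\hat C_n\le2N$ and $2\hat P_n\ge(2N)^3/6$, so $C_n/P_n\le3/N^2$.

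In particular, there is an $N_0$ such that (S1) holds for all $n\ge3$ whenever $N>N_0$.

### A.4 Relations with a spectral gap

Assume $N\le N_0$ and fix $\gamma\in(0,1)$. Let $\mathcal M$ be a sub-multiset of the $\mu_i$ that is closed under conjugation and has all moduli at most $\gamma$. Define

$$\sigma=\sum_{\mu\in\mathcal M}\operatorname{Re}\mu\le N_0,\qquad R(z)=\prod_{\mu\in\mathcal M}\frac{1+\mu z}{1-\mu z}=\sum_{j\ge0}R_jz^j.$$

For $\mu\in\mathcal M$, integrating along a horizontal segment gives

$$|\mu^\ell-(\mathrm i\operatorname{Im}\mu)^\ell|\le\ell\gamma^{\ell-1}\operatorname{Re}\mu.\tag{S4}$$

For odd $\ell$, conjugate symmetry then yields $|\sum_{\mathcal M}\mu^\ell|\le\ell\gamma^{\ell-1}\sigma$. Thus $|\log R(z)|\le2\sigma|z|/(1-\gamma^2|z|^2)$ for $|z|<1/\gamma$. Cauchy's estimate for $R-1$ on $|z|=\gamma^{-1/2}$ gives a constant $K=K(N_0,\gamma)$ with

$$|R_j|\le K\sigma\gamma^{j/2}\qquad(j\ge1).\tag{S5}$$

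Also, $\log\big|\frac{1+\mu}{1-\mu}\big|=\operatorname{artanh}\frac{2\operatorname{Re}\mu}{1+|\mu|^2}\ge\operatorname{Re}\mu$, so

$$R(1)\ge1+\sigma.\tag{S6}$$

**Lemma 3.** *There is an $n_1(N_0,\gamma)$ such that (S1) holds whenever $n\ge n_1$, $N\le N_0$, and $|\mu_i|\le\gamma$ for all $i\ge2$.*

*Proof.* Take $\mathcal M=\{\mu_i:i\ge2\}$, so that $\sigma=N-1$. Below, $o(1)$ denotes quantities that tend to zero with $n$ at a rate depending only on $N_0$ and $\gamma$. By (S2), (S5), and (S6),

$$\hat P_n=\sum_{j<n}R_j+\tfrac12R_n\ge1+\sigma-o(1)\sigma.$$

By (S4), $\hat C_n\le1+B+o(1)\sigma$, where $B=\sum_i(\mathrm i\operatorname{Im}\mu_i)^n$. If $4\nmid n$, then $B\le0$.

Suppose $4\mid n$. In a Schur basis of $A$, the Hermitian matrix $S/\mathrm i$ has diagonal entries $\operatorname{Im}\lambda_i$. Convexity of $t\mapsto t^n$ gives $N^{-n}B\le\operatorname{tr}S^n$. Since $0\le B\le2N_0\gamma^{n-2}$ and $1-N^{-n}\le n\sigma$, we obtain $B\le t_n+o(1)\sigma$.

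In both cases $\hat C_n\le1+t_n+o(1)\sigma$, which is at most $(1+t_n)\hat P_n$ for large $n$. ∎

### A.5 Relations without a spectral gap

Suppose that (S1) fails along a sequence of relations with $n\to\infty$. Then $\hat C_n>\hat P_n\ge1/2$, and $N\le N_0$ by A.3.

**The limiting spectrum.** Pad the spectra with zeros and pass to a subsequence along which $\mu_i\to\omega_i$ for every $i$. By (S3), only finitely many limits $\omega_1,\dots,\omega_d$ have modulus one. Choose $\gamma\in(|\omega_{d+1}|,1)$. Eventually $|\mu_i|\le\gamma$ exactly when $i>d$. Lemma 3 excludes $d=1$, so $d\ge2$.

**The limit $1$ has the largest multiplicity.** For $|\zeta|=1$, let $m(\zeta)$ be the multiplicity of $\zeta$ among $\omega_1,\dots,\omega_d$. Then

$$m(1)-m(\zeta)=\lim_{L\to\infty}\frac1L\sum_{\ell=1}^L\Big(\sum_{i\le d}\omega_i^\ell\Big)\big(1-\operatorname{Re}\zeta^\ell\big).$$

Since $\hat C_\ell\ge0$, the inner sum is at least $-2N_0\gamma^{\ell-2}$ for $\ell\ge2$. Its negative part therefore does not affect the limit. The inequality $1-\cos jt\le j^2(1-\cos t)$ now gives

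$$m(1)-m(\zeta^j)\le j^2\big(m(1)-m(\zeta)\big).$$

If $\zeta\ne1$, some power $\zeta^j$ has negative real part, and hence $m(\zeta^j)=0$. Thus $m(\zeta)<m(1)$. As $d\ge2$, it follows that $m:=m(1)\ge2$.

**Paths grow at least linearly.** Apply (S5) and (S6) to $\mathcal M=\{\mu_i:i>d\}$. Along a further subsequence, $R$ converges locally uniformly on $|z|<\gamma^{-1/2}$ to an analytic function $R_\infty$ with $R_\infty(1)\ge1$. By (S2), $\hat P_a\to b_a$ for each fixed $a$, where

$$1+2\sum_{a\ge1}b_az^a=\Big(\frac{1+z}{1-z}\Big)^mU(z),\qquad U(z)=R_\infty(z)\prod_{i\le d,\ \omega_i\ne1}\frac{1+\omega_iz}{1-\omega_iz}.$$

The $\omega_i$ in the last product form conjugate pairs in $\mathbb H$, so $U(1)\ge1$. All poles of $U$ in $|z|<\gamma^{-1/2}$ lie on the unit circle and have order less than $m$. Therefore

$$b_a\sim\frac{2^{m-1}U(1)}{(m-1)!}\,a^{m-1},$$

and $b_a>\frac32(a+1)$ for all large $a$.

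**Contradiction.** By simultaneous Dirichlet approximation, we can fix such an $a$ with $\sum_{i\le d}|\omega_i^a-1|<1/6$. Far enough along the sequence, $\hat P_a>\frac32(a+1)$ and

$$\hat C_n-\hat C_{n-a}\le\sum_{i\le d}|\mu_i^a-1|+4N_0\gamma^{n-a-2}<\tfrac16<\tfrac13\hat C_n.$$

Lemma 2 then gives $\hat P_n>\frac32\hat C_{n-a}>\hat C_n$, a contradiction. This proves (S1) for all $n\ge n_0$.

### A.6 Short lists and noisy relations

Let $s_j=\|S^je\|^2$ and $\Phi(z)=e^T(I-zS)^{-1}e=\sum_{j\ge0}(-1)^js_jz^{2j}$. Set $P_0=1$, and $P_n=0$ for $n<0$. The rank-one update formulas give

$$\sum_{n\ge0}P_nz^n=\frac1{1-z\Phi(z)},\qquad\det(I-zA)=\det(I-zS)\,(1-z\Phi(z)).$$

Comparing coefficients in the first identity and in the logarithmic derivative of the second, we find for $n\ge1$ that

$$P_n=\sum_{j\ge0}(-1)^js_jP_{n-1-2j},\tag{S7}$$

$$P_n-C_n=-\operatorname{tr}S^n+\sum_{j\ge1}(-1)^{j-1}\,2j\,s_jP_{n-1-2j}.\tag{S8}$$

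In particular, $P_1=P_2=1$, $P_3=1-s_1$, $P_4=1-2s_1$, and $C_3=1-3s_1$. Thus $s_1\le1/3$.

Let $\theta=\|S\|_{\rm op}^2$, so that $s_{j+1}\le\theta s_j$. The nonzero singular values of $S$ come in pairs and $\|S\|_F\le1$. Hence $\theta\le1/2$ and $t_4\le1$.

**Short lists.** Equation (S8) gives

$$\begin{aligned}
P_3-C_3&=2s_1,\\
(1+t_4)P_4-C_4&=2s_1(1-t_4),\\
P_5-C_5&=2s_1-4s_2,\\
P_6-C_6&\ge2\theta^3+2s_1\big(\tfrac23-2\theta\big),\\
P_7-C_7&=\tfrac43s_1C_3+\tfrac23\|(S+3S^3)e\|^2.
\end{aligned}$$

Each right-hand side is nonnegative. Only the case $n=6$ with $\theta>1/3$ needs comment. There the bound is at least $2\theta^3-\frac43\theta+\frac49\ge\frac49-\frac{8\sqrt2}{27}>0$.

**Noisy relations.** If $1/6\le W\le5/6$, then $\frac32S$ also comes from a relation. Hence $s_1\le4/27$ and $\theta\le2/9$.

We claim that $P_n\ge\frac23P_{n-1}$ for all $n\ge1$. If this holds below $n$, then in absolute value each term of (S7) is at most $\frac94\theta\le\frac12$ times the preceding one. Therefore

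$$P_n\ge P_{n-1}-s_1P_{n-3}\ge\big(1-\tfrac4{27}\cdot\tfrac94\big)P_{n-1}=\tfrac23P_{n-1}.$$

Since $(j+1)/j\le2$, the terms of the alternating sum in (S8) are also nonincreasing in absolute value. Thus $P_n-C_n\ge-\operatorname{tr}S^n$, which is nonnegative when $4\nmid n$.

### A.7 The worst case

Let $3\le n\le7$ or $n\ge n_0$. If $4\nmid n$, then (1) and (S1) give $\tau_n\ge1/2$, and $W\equiv1/2$ attains equality.

If $4\mid n$, split each type $x$ into two equally likely types $(x,\pm1)$ and define

$$2W'\big((x,\epsilon),(y,\epsilon')\big)-1=\epsilon\epsilon'\,(2W(x,y)-1).$$

This relation is balanced and has the same $\operatorname{tr}S^n$. By (2) and A.1, $1+t_n\le c(n)$. Hence (S1) gives $\tau_n\ge1-c(n)/2$, and carousels approach equality.

Finally, rock-paper-scissors shows that $\tau_n<1/2$ for every multiple of four. ∎

## B Proof of Theorem 2

Constants in $\asymp$ and $O(\cdot)$ depend only on the relation and the kernel model.

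### B.1 Setup

Let $v>0$ be the Perron eigenvector of the matrix $(w_yW(x,y))_{x,y}$. Let $T$ be the Markov kernel proportional to $w_yW(x,y)v(y)/v(x)$. Since $W(x,y)=x/(x+y)$, it is reversible with respect to $\pi(x)\propto w_xv(x)^2/x$. Expectations below refer to the stationary chain $X_1,\dots,X_n$.

Given the TI premises, the types have a density with respect to this chain that is proportional to $f(X_1)g(X_n)$. Here $f\propto x/v(x)$ and $g\propto1/v(x)$, both normalized to mean one. The eigenvector equation shows that $f$ is strictly increasing and $g$ is strictly decreasing.

Write $\Sigma(x,y)=2W(x,y)-1$. On TI with exceptions, $V_{j,k}-\frac12$ has the sign of

$$\Gamma=\mathbb E\big[\Sigma(X_j,X_k)\,f(X_1)\,g(X_n)\,(1-\Sigma(X_q,X_p))\big].$$

On TI, the last factor is absent. We use two facts.

**Monotonicity.** For $x'>x$, the ratio $T(x',y)/T(x,y)\propto(x+y)/(x'+y)$ is strictly increasing in $y$. Thus $T$ maps the indicator of each nontrivial upper set to a strictly increasing function. In other words, $T$ acts on the increments of a function between consecutive strengths through a strictly positive matrix.

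Let $\kappa$ be the Perron eigenvalue of that matrix. We have $0<\kappa<1$, since $T^d$ converges to averaging under $\pi$. Increments of $T^dh$ are $O(\kappa^d\|h\|_\infty)$, and they are $\asymp\kappa^d$ if those of $h$ are $\asymp1$. Moreover, $\kappa$ is a simple, strictly dominant eigenvalue of $T$ on mean-zero functions. It has a strictly increasing eigenfunction $\phi$ of unit variance.

**Symmetrization.** By reversibility, for $i<l$ and any function $F$,

$$\mathbb E\big[(\Sigma F)(X_i,X_l)\big]=\sum_{x>y}\pi(x)T^{l-i}(x,y)\,\Sigma(x,y)\,\big(F(x,y)-F(y,x)\big).\tag{S9}$$

The weights multiplying $F(x,y)-F(y,x)$ are $\asymp1$.

### B.2 The ideal observer

**Cross-section pairs.** Define

$$F(x,y)=(T^{j-1}f)(x)\,(T^{n-k}g)(y),\qquad G(x,y)=\sum_{x',y'}T^{q-j}(x,x')\,T^{k-p}(y,y')\,\Sigma(x',y').$$

Both functions increase in $x$ and decrease in $y$. For $x>y$, monotonicity gives

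$$F(x,y)-F(y,x)\asymp\kappa^{d_{\rm end}},\qquad G(x,y)-G(y,x)\asymp\kappa^{d_{\rm loop}}.$$

By the Markov property,

$$\Gamma=\mathbb E[(\Sigma F)(X_j,X_k)]-\mathbb E[(\Sigma G)(X_q,X_p)]-\mathbb E[\Sigma(X_q,X_p)\Psi(X_j,X_k)],$$

where $\Psi=\Sigma\cdot(F-1)=O(\kappa^{d_{\rm end}})$. The conditional mean of $\Psi(X_j,X_k)$ given $(X_q,X_p)$ differs from a constant by $O(\kappa^{d_{\rm end}+d_{\rm loop}})$. Also $\mathbb E\,\Sigma(X_q,X_p)=0$. Hence (S9) gives

$$\Gamma=c_1\kappa^{d_{\rm end}}-c_2\kappa^{d_{\rm loop}}+O(\kappa^{d_{\rm end}+d_{\rm loop}}),\qquad c_1,c_2\asymp1.$$

This proves claims 1 and 2 for large $d_0$. On TI only the term $\mathbb E[(\Sigma F)(X_j,X_k)]$ occurs, and by (S9) it is positive for every test pair.

**Within-section pairs.** For $j<k<q$, set

$$h(x)=\mathbb E\big[(1-\Sigma(X_q,X_p))\,g(X_n)\mid X_q=x\big]>0.$$

Then $\Gamma=\mathbb E[\Sigma(X_j,X_k)\,(T^{j-1}f)(X_j)\,(T^{q-k}h)(X_k)]$. We have

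$$\mathbb E[h\phi]=-\mathbb E[\Sigma(X_q,X_p)\phi(X_q)]+O(\kappa^{n-p}).$$

By (S9), this is at most a negative constant once $n-p\ge d_0$. Since $T^dh=\mathbb Eh+\kappa^d(\mathbb E[h\phi]\,\phi+o(1))$ uniformly over tasks, $T^{q-k}h$ is decreasing once $q-k\ge d_0$. Then (S9) gives $\Gamma>0$. Reversing the list and replacing each strength $x$ by $1/x$ handles the other section.

### B.3 The kernel model

Let $\eta=\operatorname{arccosh}\frac{1+\tilde c^{-1}}{1-\alpha}>0$. Theorem 1 of [1] can be written as $r_j=r_j^{\rm TI}+H(\tilde D_{jp}-\tilde D_{jq})$, where

$$r_j^{\rm TI}=\frac{\sinh((\frac{n+1}2-j)\eta)}{2\cosh(\frac{n\eta}2)\sinh(\frac\eta2)},\qquad H=\frac{1-r_p^{\rm TI}+r_q^{\rm TI}}{\sinh\eta\sinh n\eta+\tilde D_{pp}+\tilde D_{qq}-2\tilde D_{pq}},$$

$$\tilde D_{ij}=\cosh\big((\min(i,j)-\tfrac12)\eta\big)\cosh\big((n-\max(i,j)+\tfrac12)\eta\big).$$

These ranks strictly decrease within each section [1], which gives claim 3.

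For a cross-section pair, expanding the hyperbolic functions gives $H\asymp\exp(-n\eta)$ and

$$r_j^{\rm TI}-r_k^{\rm TI}\asymp\exp(-\eta d_{\rm end}),$$

$$H(\tilde D_{jq}-\tilde D_{jp})\asymp\exp(-\eta(q-j)),\qquad H(\tilde D_{kp}-\tilde D_{kq})\asymp\exp(-\eta(k-p)).$$

Thus $r_j-r_k=c_3\exp(-\eta d_{\rm end})-c_4\exp(-\eta d_{\rm loop})$ with $c_3,c_4\asymp1$. This gives claims 1 and 2 after enlarging $d_0$.

### B.4 Counting pairs

If $|d_{\rm end}-d_{\rm loop}|<d_0$, then one of $j-1,\,n-k$ is within $d_0$ of one of $q-j,\,k-p$. This happens for a fraction $O(d_0/\min(q-1,n-p))$ of cross-section pairs. The same bound holds for the within-section pairs excluded from claim 3.

Finally, the involution $(j,k)\mapsto(q-j,\ n+p+1-k)$ sends $\delta=d_{\rm end}-d_{\rm loop}$ to $-\delta-2$. Claims 1 and 2 therefore each cover a fraction of cross-section pairs that tends to $1/2$. ∎
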